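# Convergence Time Limits for Strongly Convex Federated Learning with Gradient-Norm Reports and Model Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wireless federated learning (FL) architecture of Chen, Poor, Saad and Cui, a base station (BS) broadcasts one model per iteration, hears the gradient norms of all $U$ users, lets $R$ users upload, and predicts the missing updates. This paper bounds the speed of every scheme that uses only these norms and uploads. We consider $U\ge3$ smooth, strongly convex losses with condition number $\kappa$ in dimension $W\ge2$. We construct losses on which all $U$ reports together reveal no more than $R$ additional uploads would, and obtain three lower bounds.

First, for $\kappa\ge4$ and $U\ge4RT$, the worst-case normalized excess loss after $T$ iterations is $\Omega(R^{-1}T^{-1-2/W})$. We give a scheme that attains this order when $\kappa$ is fixed and $6\kappa\log(2RT)\le T\le2^{W^2}$. Second, for $\kappa\ge4$ and $e^{-U}\le\varepsilon\le U^{-C}$, with $C$ an absolute constant, accuracy $\varepsilon$ requires $\Omega\big(\frac UR\frac{\log(1/\varepsilon)}{\log U}\big)$ iterations. Stale gradients already achieve this when $U\ge4\kappa^8$ and $U/R\ge\kappa\log U$. Third, for $\kappa\ge128$, small $\varepsilon$ and large $W$, deterministic schemes need $\Theta\big(\frac UR\sqrt\kappa\log\frac1\varepsilon\big)$ iterations, which is the cost of accelerated gradient descent with round-robin uploads.

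*Index Terms:* Federated learning; user selection; model prediction; gradient norms; lower bounds.

## I. Introduction

A wireless network has few resource blocks (RBs), so only a few users can upload a model in each FL iteration. A scalar, in contrast, can be collected from every user at little cost. Chen, Poor, Saad and Cui [1] built an FL algorithm on this asymmetry. Every user reports its gradient norm, the BS favors users with large norms, and neural networks at the BS predict the models that were not uploaded. Their convergence bound keeps a positive additive term even when every prediction is accepted. It is therefore natural to ask how much a better selection rule, predictor or aggregation rule could gain.

Norm-based selection is also studied in [2]–[4]. The authors of [4] derived variance-optimal sampling probabilities and noted that, for the worst set of updates, these do no better than uniform sampling. That observation concerns one iteration and does not limit what a BS can learn over many. Limits over many iterations are known for finite sums without reports. The work in [5] proved that deterministic methods need $\Omega(U\sqrt\kappa\log(1/\varepsilon))$ gradients at high accuracy. For bounded $\kappa$, the authors of [6] attained $O(U+U\log(1/\varepsilon)/\log U)$ gradients. Refining [7], they showed that this is optimal among oblivious linear iterative methods, and [8] gives similar bounds under a span condition. The recent work [9] treats capped participation for zero-respecting methods.

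To our knowledge, none of these lower bounds gives the BS the norms of the unselected users, and these norms can be very informative. For the losses $\frac12\|g-m_i\|^2$, reports at $W+1$ points reveal every $m_i$ without any upload. In the deterministic construction of [5], reports show which users hold the term that the adversary is trying to hide. In fact, a $C^2$ convex function that is bounded below is determined, up to a constant, by its gradient norm [10], and this determination is stable [11]. Hence strongly convex losses with different gradients can never produce identical reports everywhere.

Our approach is to confine the informative reports of each user to a small region, and to separate these regions across users. The contributions are as follows.

- We give an explicit construction that masks gradient norms exactly outside a chosen layer, while preserving smoothness and strong convexity.
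- For $U\ge4RT$ and $\kappa\ge4$, we prove the loss bound $\Omega(R^{-1}T^{-1-2/W})$. We match it for fixed $\kappa$ and $6\kappa\log(2RT)\le T\le2^{W^2}$, with constants independent of $W$.
- For $\kappa\ge4$ and $e^{-U}\le\varepsilon\le U^{-C}$, we extend the well-conditioned lower bound of [6] to all randomized schemes, with reports, in every dimension $W\ge2$.
- For $\kappa\ge128$, high accuracy and high dimension, we show that the deterministic bound of [5] survives the reports. Thus no deterministic norm-based rule improves on round robin by more than a constant factor in the worst case.

Section II sets up the problem. Section III presents the construction and the lower bounds, and Section IV gives matching schemes. Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

One BS and $U\ge3$ users with equally large datasets minimize $F(g)=\frac1U\sum_iF_i(g)$ over $g\in\mathbb R^W$, where $W\ge2$. Let $g^*$ be the minimizer. An instance is *admissible* if every $F_i$ is $C^2$ and
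$$
\vartheta I\preceq\nabla^2F_i\preceq LI,\qquad\|\nabla F_i(g^*)\|^2\le\zeta,\qquad\|g^*\|^2\le\zeta/\vartheta^2. \tag{1}
$$
The BS knows $\vartheta$, $L$ and $\zeta$, and we write $\kappa=L/\vartheta$. Condition (1) implies $\|\nabla F_i\|^2\le2\zeta+2\kappa^2\|\nabla F\|^2$, which is the form of heterogeneity assumed in [1].

We write $x=(\bar x,x_W)\in\mathbb R^{W-1}\times\mathbb R$, and $e_1,\dots,e_W$ are the coordinate vectors. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

### A. Training Procedure

Let $1\le R\le U$ be the number of RBs. Each iteration $\mu=1,\dots,T$ of a *scheme* has three steps.

a. The BS broadcasts a point $g_\mu\in\mathbb R^W$.

b. Every user reports the exact value $\|\nabla F_i(g_\mu)\|$.

c. The BS selects between $1$ and $R$ users. They upload $\nabla F_i(g_\mu)$, or equivalently their local models after one gradient step.

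Finally the BS outputs $\hat g$. Each decision is an arbitrary measurable function of everything received so far and of a random seed. The scheme is *deterministic* if it does not use the seed. In particular, the BS may keep one user permanently connected and train any predictor.

The aggregation rule in [1] also contains an indicator that a prediction is close to the true missing model. The BS does not hold that model. Our schemes may replace this indicator by any test computable at the BS, but they do not receive its true value for free.

### B. Transmission Model

As in [1], the channels are fixed, reports cost no time, and an iteration lasts as long as the largest uplink-plus-downlink delay among the selected users. Whatever the RB allocation, this duration lies between the smallest and largest such delays over all users and RBs, denoted by $\Delta_{\min}$ and $\Delta_{\max}$.

### C. Problem Formulation

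Define the minimax normalized loss and the iteration complexity by
$$
\mathcal E_T=\inf_{\text{schemes}}\ \sup_{\text{admissible instances}}\frac\vartheta\zeta\,\mathbb E\big[F(\hat g)-F(g^*)\big],\qquad T(\varepsilon)=\min\{T\ge1:\mathcal E_T\le\varepsilon\}.
$$
Let $\mathcal E_T^{\det}$ and $T^{\det}(\varepsilon)$ be the same quantities for deterministic schemes. The shortest deadline by which accuracy $\varepsilon$ can be guaranteed lies between $\Delta_{\min}T(\varepsilon)$ and $\Delta_{\max}T(\varepsilon)$, so we work with iterations.

Our hard instances satisfy $\frac12I\preceq\nabla^2F_i\preceq\frac\kappa2I$, $\|\nabla F_i(g^*)\|\le H$ and $\|g^*\|\le2H$ for a known $H$. The rescaling $F_i\mapsto2\vartheta s^2F_i(\cdot/s)$, with $s=\sqrt\zeta/(2\vartheta H)$, makes them admissible. Their normalized loss is then
$$
\big(F(\hat g)-F(g^*)\big)/(2H^2), \tag{2}
$$
evaluated before rescaling.

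## III. Lower Bounds on the Convergence Time

### A. Masking the Gradient Norm

The condition $\|\nabla f(x)\|=\|x\|$ is nonlinear in $f$. It becomes linear in Minty's parametrization [12] of the graph of $\nabla f$.

**Lemma 1.** *Let $b\in C^2(\mathbb R^W)$ satisfy $-(1-\eta)I\preceq\nabla^2b\preceq\frac13I$, where $0<\eta\le1$. Every $x$ has a unique preimage $\alpha$ with $x=\alpha+\nabla b(\alpha)$, and there is $f_b\in C^2(\mathbb R^W)$ such that*
$$
\nabla f_b(x)=2\alpha-x=x-2\nabla b(\alpha),\qquad\tfrac12I\preceq\nabla^2f_b\preceq\big(\tfrac2\eta-1\big)I,
$$
$$
\|\nabla f_b(x)\|^2=\|x\|^2-4\langle\alpha,\nabla b(\alpha)\rangle. \tag{3}
$$

*Proof.* The function $q=\frac12\|\cdot\|^2+b$ is $C^2$ and strongly convex. Its conjugate $q^*$ is therefore $C^2$, and $\alpha=\nabla q^*(x)$. Put $f_b=2q^*-\frac12\|\cdot\|^2$. Its Hessian is $2(I+\nabla^2b(\alpha))^{-1}-I$, which gives the bounds. For (3), compare $\nabla f_b=\alpha-\nabla b$ with $x=\alpha+\nabla b$. ∎

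By (3), the report equals $\|x\|$ wherever $b$ is constant along rays. We now build such functions $b$ with an almost arbitrary cross-section.

Let $\chi(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\chi\in C^2$, $0\le\chi\le1$, $|\chi'|\le2$ and $|\chi''|\le6$. A *profile of size $A$* is a function $a\in C^2(\mathbb R^{W-1})$ such that, for all $u$,
$$
|a(u)|,\quad\|\nabla a(u)\|,\quad|\langle u,\nabla a(u)\rangle|,\quad\|\nabla^2a(u)u\|,\quad|\langle u,\nabla^2a(u)u\rangle|\ \le A.
$$
For $\ell\ge D\ge1$, its *lift* is
$$
b(\alpha)=\chi\Big(\frac{\alpha_W-\ell}D\Big)a(u),\qquad u=t\bar\alpha,\qquad t=\frac\ell{\alpha_W}, \tag{4}
$$
when $\alpha_W>\ell$, and $b(\alpha)=0$ otherwise.

**Lemma 2.** *The lift is $C^2$, and for $\alpha_W>\ell$:*

1. *$\|\nabla b\|\le4A$ and $|\partial_Wb|\le3A/D$;*
2. *$\|\nabla^2b-\operatorname{diag}(\chi t^2\nabla^2a(u),0)\|\le17A/D$;*
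3. *$\langle\alpha,\nabla b(\alpha)\rangle=0$ unless $\alpha_W<\ell+D$ and $a(u)\ne0$.*

*Proof.* The lift is $C^2$ because $\chi$, $\chi'$ and $\chi''$ vanish at $0$. With $s=\alpha_W$, differentiation gives
$$
\nabla_{\bar\alpha}b=\chi t\nabla a,\qquad\partial_Wb=\frac{\chi'a}D-\frac{\chi\langle u,\nabla a\rangle}s,\qquad\partial_W\nabla_{\bar\alpha}b=\frac{\chi't\nabla a}D-\frac{\chi t(\nabla a+\nabla^2a\,u)}s,
$$
$$
\partial_W^2b=\frac{\chi''a}{D^2}-\frac{2\chi'\langle u,\nabla a\rangle}{Ds}+\frac{\chi\big(2\langle u,\nabla a\rangle+\langle u,\nabla^2a\,u\rangle\big)}{s^2}.
$$
Since $t\le1$ and $s\ge D\ge1$, these four quantities have norms at most $A$, $3A/D$, $4A/D$ and $13A/D$. This proves the first two claims. The third follows from $\langle\alpha,\nabla b\rangle=s\chi'a/D$. ∎

### B. A Network That Exposes One User at a Time

Take profiles $a_1,\dots,a_{U-1}$ of size $A$, numbers $D\ge\max\{3,3A\}$ and $S\ge4UD$, and a vector $h\in\mathbb R^{W-1}$. Let $b_i$ be the lift of $a_i$ with $\ell_i=S-2iD$, and suppose that Lemma 1 applies to each $b_i$. The *layered network* is
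$$
F_i(g)=f_{b_i}(g+Se_W)\quad(i<U),\qquad F_U(g)=\tfrac12\big\|g-(Uh,(U-1)S)\big\|^2.
$$
Let $\alpha_i(g)$ be the preimage of $g+Se_W$ for user $i$. Then
$$
\nabla F(g)=g-(h,0)-\frac2U\sum_{i<U}\nabla b_i(\alpha_i(g)). \tag{5}
$$

Call user $i<U$ *exposed* at $g$ if $g_W+S\in[\ell_i-1,\ell_i+D+1]$. These intervals are disjoint, and $|\partial_Wb_i|\le1$. Lemmas 1 and 2 therefore give two properties.

**(P1)** At most one user is exposed at any point. Every unexposed user $i<U$ reports $\|g+Se_W\|$, whatever its profile.

**(P2)** If $\|g\|\le1$, the last coordinate of $\alpha_i(g)$ lies in $[S-2,S+2]$. Hence $\chi=1$ near $\alpha_i(g)$, and the factor $t_i$ in (4) lies in $[1-2UD/S,1]$.

We say that a user is *contacted* in an iteration if it is selected or exposed. At most $R+1$ users are contacted per iteration, so all the reports together are worth at most one extra RB.

### C. Convergence Analysis

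We begin with networks that are too large for every user to be heard.

**Theorem 1.** *If $\kappa\ge4$ and $U\ge4RT$, then*
$$
\mathcal E_T\ge\frac c{R\,T^{1+2/W}}.
$$

The proof is in Appendix A. For fixed $\kappa$ and $T\ge6\kappa\log(2RT)$, uniform selection without reports or prediction has loss $O(1/(RT))$, by Lemma 3 below. Theorem 1 shows that norm-based selection and prediction improve this guarantee by a factor of at most $O(T^{2/W})$. That factor is bounded for $T\le2^W$, although each user may by then have sent far more than $W$ exact real numbers.

The next result applies even when each user uploads many times, which is when a predictor has data to learn from.

**Theorem 2.** *If $\kappa\ge4$, then for every $T\ge1$,*
$$
\mathcal E_T\ge(UT)^{-C(1+RT/U)}.
$$

The proof is in Appendix B. For $U/R\le T\le U^2$, the bound is $\exp(-O(TR\log U/U))$. Thus, when $R\ll U/\log U$, no predictor recovers the rate $e^{-\Omega(T)}$ that full participation gives for fixed $\kappa$.

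The last bound concerns deterministic rules, such as selecting the $R$ largest norms.

**Theorem 3.** *If $\kappa\ge128$ and $W\ge2T+4$, then*
$$
\mathcal E_T^{\det}\ge\frac c{U^4\kappa^8}\exp\Big(-\frac{CRT}{U\sqrt\kappa}\Big).
$$

The proof is in Appendix C. With one RB, the randomized method of [13] needs $O((U+\sqrt{U\kappa})\log(\kappa/\varepsilon))$ iterations and no reports. For $\kappa\ge\max\{U,128\}$, small $\varepsilon$ and large $W$, every deterministic scheme with reports is therefore slower in the worst case by a factor $\Omega(\sqrt U)$. This supports the choice of probabilistic selection in [1].

## IV. Matching Schemes and Analysis

In this section we normalize $\vartheta=\zeta=1$. The matching randomized schemes use predictions as control variates, as in [14].

Let $\mathcal K$ be a closed ball containing $g^*$, and let $p_i:\mathcal K\to\mathbb R^W$ be a prediction of $\nabla F_i$. At the point $x\in\mathcal K$, the BS draws $i_1,\dots,i_R$ independently and uniformly, and updates
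$$
x\leftarrow\Pi_{\mathcal K}\Big(x-\lambda\Big[\frac1U\sum_{i=1}^Up_i(x)+\frac1R\sum_{l=1}^R\big(\nabla F_{i_l}(x)-p_{i_l}(x)\big)\Big]\Big), \tag{6}
$$
where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$.

**Lemma 3.** *Suppose that $\frac1U\sum_i\sup_{\mathcal K}\|\nabla F_i-p_i\|^2\le\sigma^2$. From $x_0\in\mathcal K$, take $n$ steps with $\lambda=1/\kappa$, followed by $n$ steps with $\lambda=1/(\kappa+j)$, $j=0,\dots,n-1$. Then*
$$
\mathbb E\|x_{2n}-g^*\|^2\le e^{-2n/\kappa}\|x_0-g^*\|^2+\frac{\sigma^2}{Rn}.
$$

*Proof.* The bracket in (6) is unbiased and has variance at most $\sigma^2/R$. Hence $d_j=\mathbb E\|x_j-g^*\|^2$ satisfies $d_{j+1}\le(1-\lambda)^2d_j+\lambda^2\sigma^2/R$. The first stage gives $d_n\le e^{-2n/\kappa}d_0+\sigma^2/(\kappa R)$. The second telescopes to $(\kappa+n-1)^2d_{2n}\le(\kappa-1)^2d_n+n\sigma^2/R$. Combining the two proves the claim. ∎

The following scheme obtains its predictions from the reports.

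**Algorithm 1.**

1. Broadcast at most $T/3$ random probe points, common to all users.
2. For each user, fit a smooth strongly convex function $\hat f_i$ to local weighted averages of its squared reports.
3. Run Lemma 3 with $p_i=\nabla\hat f_i$, $x_0=0$, $n=\lfloor T/3\rfloor$ and $\mathcal K$ the unit ball.

**Theorem 4.** *There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $T\ge3$,*
$$
\mathcal E_T\le C_\kappa\Big[\frac1{RT}\Big(\frac{\log(eT)}T\Big)^{2/(W+2)}+e^{-T/(3\kappa)}\Big].
$$

Appendix D specifies steps 1 and 2 and proves the theorem. We make no claim that step 2 is computationally efficient.

**Corollary 1.**

*(a) Fix $\kappa\ge4$. If $U\ge4RT$ and $6\kappa\log(2RT)\le T\le2^{W^2}$, then $\mathcal E_T=\Theta(R^{-1}T^{-1-2/W})$, with constants depending only on $\kappa$.*

*(b) If $\kappa\ge4$ and $e^{-U}\le\varepsilon\le U^{-C}$, then $T(\varepsilon)=\Omega\big(\frac UR\frac{\log(1/\varepsilon)}{\log U}\big)$. If also $U\ge4\kappa^8$ and $U/R\ge\kappa\log U$, this order is attained without reports, using stale gradients as predictions.*

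*(c) If $\kappa\ge128$, $\varepsilon\le(U\kappa)^{-C}$ and $W\ge C\frac UR\sqrt\kappa\log\frac1\varepsilon$, then $T^{\det}(\varepsilon)=\Theta\big(\frac UR\sqrt\kappa\log\frac1\varepsilon\big)$.*

*Proof.* (a) The exponential term in Theorem 4 is at most $(RT)^{-2}$. The other term exceeds $R^{-1}T^{-1-2/W}$ by the factor
$$
(\log eT)^{2/(W+2)}\,T^{4/(W(W+2))}\le16(1+W^2)^{2/(W+2)}=O(1).
$$

(b) If $T(\varepsilon)\ge U^2$, the lower bound follows from $\log(1/\varepsilon)\le U$. Otherwise Theorem 2, with constant $C_0$, gives $\log(1/\varepsilon)\le3C_0(1+RT(\varepsilon)/U)\log U$. This suffices when $\varepsilon\le U^{-6C_0}$.

For the upper bound we use long epochs, as in [6]. Spend $n=\lceil U/R\rceil$ iterations collecting all gradients at the current point $x_0$. Apply Lemma 3 with $p_i\equiv\nabla F_i(x_0)$ and with $\mathcal K$ the ball of radius $\|\nabla F(x_0)\|$ around $x_0$. This ball contains $g^*$, and we may take $\sigma^2=\kappa^4\|x_0-g^*\|^2$. Each epoch of $3n$ iterations multiplies the mean squared error by at most $U^{-2}+\kappa^4/U\le U^{-1/2}$.

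(c) Round robin computes $\nabla F$ in $\lceil U/R\rceil$ iterations. After $k$ steps, Nesterov's method [15] has normalized loss at most $\kappa e^{-k/\sqrt\kappa}$. This gives the upper bound and ensures $W\ge2T^{\det}(\varepsilon)+4$. Theorem 3 then gives the lower bound. ∎

Part (b) concerns a comparison made experimentally in [1], between learned predictions and reuse of old updates. In that regime, no learned predictor improves the worst-case number of iterations over stale gradients, used as in (6), by more than a constant factor.

## V. Conclusion

We have bounded how far norm-based user selection and model prediction can accelerate FL on smooth strongly convex losses. The bounds are tight up to constants in the three regimes of Corollary 1. They are worst-case statements and do not exclude gains on particular datasets. They also rely on a single broadcast point and on reports of the plain gradient norm. They do not cover user-specific probes, loss values, or rules in which users measure their own prediction error, as in [16]. A scheme that beats these bounds must use additional information or additional structure in the losses.

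## Appendix

### A. Proof of Theorem 1

*The instance.* Let $a(u)=\delta u_1\big(1-\chi(2\|u\|-1)\big)$. It equals $\delta u_1$ for $\|u\|\le\frac12$ and vanishes for $\|u\|\ge1$. Choose the absolute constant $\delta\in(0,1)$ so that $a$ has size $1/200$ and $\|\nabla^2a\|\le1/200$ in every dimension. Let $b$ be its lift with $D=1$ and $\ell=12(2T)^{1/W}$. By Lemma 2, $\|\nabla b\|\le1/50$ and $\|\nabla^2b\|\le1/3$. Thus the Hessians of $f_b$ and $f_{-b}$ lie between $\frac12I$ and $2I$.

Take a ball of radius $\ell/2$ whose center has norm $3\ell/2$. By comparing volumes, it contains $(\ell/12)^W=2T$ points at mutual distance at least $6$. Together with their negatives, they form a $6$-separated set $\mathcal Z$ of $4T$ points with $\ell\le\|z\|\le2\ell$. For each $z\in\mathcal Z$, choose an orthogonal matrix $O_z$ with $O_zz=-\|z\|e_W$.

Attach $R$ *types* to each $z$, giving $n=4RT$ types. Each type has an independent uniform sign $\sigma$ and consists of $\lfloor U/n\rfloor\ge U/(2n)$ users with the loss
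$$
g\mapsto f_{\sigma b}\big(O_z(g-z)+\ell e_W\big).
$$
Any remaining users have the loss $\frac12\|g\|^2$.

The gradient of a type attached to $z$ is within $1/25$ of $g-m_z$, where $m_z=z+\ell z/\|z\|$. Since $m_{-z}=-m_z$,
$$
\|\nabla F(g)-g\|\le1/25. \tag{7}
$$
In particular $\|g^*\|\le1/25$, and we may take $H=4\ell$.

*What the BS learns.* By (3) and Lemma 2, a type attached to $z$ reports $\|g-m_z\|$ unless its preimage satisfies $\ell<\alpha_W<\ell+1$ and $\|\bar\alpha\|<2$. In that case $\|g-z\|<\sqrt5+1/50<3$, which holds for at most one $z$.

Fix the seed. In each iteration, reveal the signs of the types attached to such a $z$ and the signs of the selected users. These at most $2R$ signs determine everything received in the iteration. At the end, $\hat g$ is a function of the revealed signs, and at least $n/2$ signs remain conditionally independent and uniform.

*The remaining error.* If $\|\hat g\|>1/4$, then $\|\nabla F(\hat g)\|\ge1/5$ by (7).

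Otherwise, for every type and either sign, the preimage at $\hat g$ satisfies $\|\bar\alpha\|<1/2$ and $2\ell-1\le\alpha_W\le3\ell+1$. Hence $\chi=1$, $t\ge1/4$ and $\partial_1b=\delta t$. By Lemma 1, the gradients for the two signs differ by at least $\delta$ in norm. Each type has weight at least $1/(2n)$ in $F$. Adding the conditional variances of the unrevealed types gives at least
$$
\frac n2\cdot\frac1{4n^2}\cdot\frac{\delta^2}4=\frac{\delta^2}{128RT}.
$$

In both cases the conditional mean of $\|\nabla F(\hat g)\|^2$ is at least $\delta^2/(128RT)$. Now use $F(\hat g)-F(g^*)\ge\|\nabla F(\hat g)\|^2/4$, formula (2) and $\ell^2\le288T^{2/W}$. Averaging over the seed shows that some fixed choice of signs satisfies the bound. ∎

### B. Proof of Theorem 2

We hide the minimizer behind $N$ perturbations of decreasing scale, each held by a random user. Use the layered network with $D=3$, $S=12U$ and $h=0$. For a sufficiently small absolute constant $\delta$, set
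$$
n=\Big\lfloor\frac{U-2}{2(R+1)}\Big\rfloor,\quad N=2\Big(\Big\lfloor\frac T{n+1}\Big\rfloor+1\Big),\quad\rho=\frac\delta{100UN^2T},\quad\gamma_k=\frac{\delta\rho^k}N.
$$
All constants hidden in $O(\cdot)$ below are absolute and independent of $\delta$.

*The instances.* Let $\varphi(s)=s(1-\chi(2|s|-1))$ and $u_i(\alpha)=\ell_i\langle\alpha,e_1\rangle/\alpha_W$. Draw $i_1$ uniformly from $\{1,\dots,U-1\}$, and draw each $i_{k+1}$ uniformly from that set with $i_k$ removed. Draw independent uniform $\xi_1,\dots,\xi_N\in[0,1]$, independently of the indices.

Instance $\mathcal I_0$ has zero profiles. Write $g_k^*$ and $\alpha_i^k$ for the minimizer and the preimage maps of $\mathcal I_k$. We obtain $\mathcal I_k$ from $\mathcal I_{k-1}$ by adding to the profile of user $i_k$ the function
$$
u\mapsto\xi_k\gamma_k\rho^k\,\varphi\Big(\frac{\langle u,e_1\rangle-\tau_k}{\rho^k}\Big),\qquad\tau_k=u_{i_k}\big(\alpha_{i_k}^{k-1}(g_{k-1}^*)\big).
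$$

Suppose that $|\tau_1|,\dots,|\tau_k|\le1$. Each added function has size and Hessian $O(\delta/N)$. Hence $\nabla b_i$ and $\nabla^2b_i$ are $O(\delta)$ in $\mathcal I_k$, and $\nabla^2F_i=I+O(\delta)$. By (5), $g_k^*=O(\delta)$. It follows that $u_i(\alpha_i^k(g_k^*))=O(\delta)$ for all $i<U$, so $|\tau_{k+1}|\le1$.

By induction these estimates hold for all $k$. The Hessians lie between $\frac12I$ and $2I$, and we may take $H=13U^2$. At the point $\alpha_i^k(g_k^*)$, property (P2) gives $\chi=1$ and $\nabla u_i=t_ie_1+O(\delta)$, with $t_i\in[\frac12,1]$.

Define the tube
$$
\mathcal T_k=\big\{g:\ \alpha=\alpha_{i_k}^{k-1}(g)\text{ satisfies }\alpha_W>\ell_{i_k}\text{ and }|u_{i_k}(\alpha)-\tau_k|<\rho^k\big\}.
$$
Outside $\mathcal T_k$, the added lift has zero gradient at the old preimage, so the preimage does not change. Thus the gradients in $\mathcal I_k$ and $\mathcal I_{k-1}$ differ only for user $i_k$, and only on $\mathcal T_k$.

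*The next tube cannot be guessed.* Fix all indices and $\xi_1,\dots,\xi_{k-1}$, and vary $\xi=\xi_k$. Put $j=i_k$, and let $\xi\tilde b$ be the added lift. Implicit differentiation, first at fixed $g$ and then in the equation $\nabla F(g_k^*)=0$, gives
$$
\partial_\xi\alpha_j=-(I+\nabla^2b_j)^{-1}\nabla\tilde b,\qquad\frac{dg_k^*}{d\xi}=\frac2U(\nabla^2F)^{-1}(I+\nabla^2b_j)^{-1}\nabla\tilde b.
$$
At the preimage of the minimizer, $\nabla\tilde b=\gamma_k\varphi'\nabla u_j$, so both derivatives are $O(\gamma_k)$. The quantity $u_j(\alpha_j^k(g_k^*))$ equals $\tau_k$ at $\xi=0$. It therefore stays within $O(\gamma_k)\le\rho^k/2$ of $\tau_k$, where $\varphi'=1$. Consequently,
$$
\frac{dg_k^*}{d\xi}=\frac{2\gamma_k}U\big(t_je_1+O(\delta)\big).
$$
For $k<N$, the preimage map of user $i=i_{k+1}\ne j$ does not depend on $\xi$, and its Jacobian is $I+O(\delta)$. Hence
$$
\frac{d\tau_{k+1}}{d\xi}=\frac{2\gamma_k}U\big(t_it_j+O(\delta)\big).
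$$
Both $\tau_{k+1}$ and the first coordinate of $g_k^*$ thus increase at rate at least $\gamma_k/(4U)$. For every fixed $g$,
$$
\Pr_{\xi_k}(g\in\mathcal T_{k+1}),\quad\Pr_{\xi_k}\big(\|g-g_k^*\|\le\rho^{k+1}\big)\ \le\ \frac{8U\rho^{k+1}}{\gamma_k}=\frac{0.08}{NT}. \tag{8}
$$

*Each scale takes time.* Fix the seed and run the scheme on every $\mathcal I_k$. Put $\nu_0=0$. Let $\nu_k$ be the first iteration of the run on $\mathcal I_{k-1}$ in which the broadcast point lies in $\mathcal T_k$ and user $i_k$ is contacted. Put $\nu_k=\infty$ if there is no such iteration. By (P1), the runs on $\mathcal I_{k-1}$ and $\mathcal I_k$ agree before iteration $\nu_k$ and broadcast the same point in that iteration.

Let $B$ be the event that, for some $1\le k<N$, the run on $\mathcal I_{k-1}$ broadcasts a point of $\mathcal T_{k+1}$. That run does not depend on $\xi_k$, so (8) gives $\Pr(B)\le0.08$. Outside $B$, the run on $\mathcal I_k$ avoids $\mathcal T_{k+1}$ through iteration $\min\{\nu_k,T\}$. Hence $\nu_{k+1}>\nu_k$, or both are infinite.

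Let $G_k$ be the event that the run on $\mathcal I_{k-1}$ does not contact $i_k$ in iterations $\nu_{k-1}+1,\dots,\nu_{k-1}+n$. Iterations beyond $T$ are ignored. Given $(i_l,\xi_l)_{l<k}$, the users contacted in these iterations form a fixed set of size at most $n(R+1)\le(U-2)/2$. So $G_k$ has conditional probability at least $1/2$.

The number of events $G_k$ that occur therefore stochastically dominates a $\mathrm{Binomial}(N,\frac12)$ variable. It is at least $N/2$ with probability at least $1/2$. On $G_k\setminus B$ we have $\nu_k\ge\nu_{k-1}+n+1$. Since $\frac N2(n+1)>T$, it follows that $\Pr(\nu_N=\infty)\ge0.42$.

When $\nu_N=\infty$, the output on $\mathcal I_N$ equals the output on $\mathcal I_{N-1}$. The latter does not depend on $\xi_N$, so by (8) it lies within $\rho^{N+1}$ of $g_N^*$ with probability at most $0.08$. The excess loss on $\mathcal I_N$ is thus at least $\rho^{2N+2}/4$ with probability at least $1/3$. Averaging over the seed and using (2),
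$$
\mathcal E_T\ge c\,\rho^{2N+2}/U^4.
$$
Finally, $N\le4T$ gives $\rho\ge\delta/(1600UT^3)$, and $n+1\ge U/(12R)$ gives $N\le2+24RT/U$. The constants are absorbed because $UT\ge3$. ∎

### C. Proof of Theorem 3

We place a chain in the style of [15], with terms assigned to users adaptively as in [5], inside the layered network.

*The profiles.* Fix a $C^2$ function $\psi$ on $[0,\infty)$ that equals $-r^2/2$ on $[0,1]$, is constant on $[10,\infty)$, and satisfies $-1\le\psi''\le\frac14$. Let $\eta=4/\kappa$. For an orthogonal projection $P$ on $\mathbb R^{W-1}$, put
$$
a(u)=(1-2\eta)\,\psi(\|Pu\|).
$$
This profile has size $A$ for an absolute constant $A\ge1$. Its Hessian eigenvalues are among $(1-2\eta)\psi''(r)$, $(1-2\eta)\psi'(r)/r$ and $0$, where $r=\|Pu\|$. They lie in $[-(1-2\eta),\frac14]$. Take $D=17A/\eta$ and $S=4UD/\eta$. Lemmas 1 and 2 give $\frac12I\preceq\nabla^2f_b\preceq\frac\kappa2I$.

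We claim that $\nabla f_b(x)$ depends on $P$ only through $P\bar x$. Indeed, $\nabla b(\alpha)$ is determined by $P\bar\alpha$ and $\alpha_W$. Also $\nabla_{\bar\alpha}b=\beta P\bar\alpha$, where
$$
\beta=\chi t^2(1-2\eta)\psi'(r)/r\ge-(1-2\eta).
$$
Here $\psi'(r)/r$ is read as $-1$ at $r=0$, and $\beta=0$ if $\alpha_W\le\ell$. Therefore
$$
P\bar\alpha=\frac{P\bar x}{1+\beta},\qquad\bar\alpha=\bar x-\frac\beta{1+\beta}P\bar x. \tag{9}
$$
If another orthogonal projection satisfies $P'\bar x=P\bar x$, then (9) gives $P'\bar\alpha=P\bar\alpha$. So $\alpha$ is also the preimage for $P'$, which proves the claim.

We will choose orthonormal vectors $v_0,\dots,v_{N+1}\in\mathbb R^{W-1}$. Fix $v_0$ and set $h=\frac\eta2v_0$. *Link $k$* is the vector $d_k=(v_k-v_{k+1})/\sqrt2$. It can be owned only by users $i<U$ with $i\equiv k\pmod2$, so the links of any one user are orthonormal. User $i$ uses the projection $P_i$ onto the span of its links. Each parity class contains at least $m=\lfloor(U-1)/2\rfloor\ge U/4$ users.

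*The adversary.* Put $n=\lfloor m/(2(R+1))\rfloor$ and $N=\lceil T/(n+1)\rceil\le1+16RT/U$. Divide the iterations into phases $0,\dots,N-1$ of length $n+1$, with the last phase possibly shorter.

In phase $k$, answer every iteration except the last according to the network with links $0,\dots,k-1$. In the last iteration, after seeing the broadcast point, proceed as follows.

1. Choose $v_{k+1}$ orthogonal to $v_0,\dots,v_k$ and to all $\bar g_\mu$ so far.
2. Give link $k$ to every user of the correct parity that was not contacted earlier in the phase.
3. Answer according to the network with links $0,\dots,k$.

After the output $\hat g$ is announced, let $y$ be its first $W-1$ coordinates. Choose $v_{N+1}$ orthogonal to $v_0,\dots,v_N$, to all $\bar g_\mu$ and to $y$. Give link $N$ to its whole parity class. These choices are possible because $W-1\ge2T+3$. Every link has at least $m/2\ge U/8$ owners.

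All answers agree with the final network. To see this, note that for $g_\mu$ in phase $k$, the vector $\bar g_\mu$ is orthogonal to every link beyond $k$. By the claim, those links do not affect the answers. Before the last iteration of the phase, contacted users do not own link $k$, and the reports of uncontacted users do not depend on the profiles, by (P1).

*The output has a large gradient.* Put $\epsilon_0=\|\nabla F(\hat g)\|$ and $\omega=\sqrt{128/\kappa}\le1$. We show that
$$
\epsilon_0\ge\tfrac12\eta\omega\,e^{-2\omega(N+1)}. \tag{10}
$$
We may assume that $\epsilon_0\le\eta/2$. Since $\nabla F(0)=-(h,0)$, strong convexity gives $\|\hat g\|\le2\eta$. By (9), $\|P_i\bar\alpha_i\|\le1$, so $\psi$ is evaluated in its quadratic range. By (P2),
$$
-\beta_i=(1-2\eta)t_i^2\ge1-3\eta.
$$
For $i<U$, the first $W-1$ coordinates of $\nabla F_i(\hat g)$ are therefore $y+\theta_iP_iy$, where
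$$
\theta_i=\frac{-2\beta_i}{1+\beta_i}\ge\frac{2(1-3\eta)}{3\eta}\ge\frac\kappa8.
$$

Write $y_k=\langle y,v_k\rangle$. For $0\le k\le N$, define
$$
s_k=\frac1{2U}\sum_{i\text{ owns link }k}\theta_i\ge\omega^{-2},\qquad\pi_k=s_k(y_k-y_{k+1}),
$$
and put $\pi_{-1}=\eta/2$ and $\pi_{N+1}=0$. The component of $\nabla F(\hat g)$ along $v_k$ is $y_k+\pi_k-\pi_{k-1}$. Hence
$$
|\pi_{k-1}|\le|\pi_k|+|y_k|+\epsilon_0\quad(0\le k\le N+1),
$$
$$
|y_{k-1}|\le|y_k|+\omega^2|\pi_{k-1}|\quad(1\le k\le N+1).
$$
It follows that $Z_k=|y_k|+\omega|\pi_k|+\epsilon_0$ satisfies $Z_{k-1}\le(1+2\omega)Z_k$. Since $y_{N+1}=0$, we have $Z_{N+1}=\epsilon_0$. Also $\eta/2=\pi_{-1}\le Z_0/\omega$. This proves (10).

Finally, $\|g^*\|\le\eta$, so we may take $H=2US=O(U^2\kappa^2)$. Combine (10) with $F(\hat g)-F(g^*)\ge\epsilon_0^2/\kappa$, formula (2) and the bound on $N$. ∎

### D. Proof of Theorem 4

Write $\mathbb B(x,s)$ for a closed ball. Let $\mathcal F$ be the class of $C^2$ functions with $I\preceq\nabla^2f\preceq\kappa I$ and minimizer in $\mathbb B(0,2)$. By (1), every $F_i$ belongs to $\mathcal F$. Put $\mathcal B=\mathbb B(0,4\kappa)$. For $0<r\le1$, define the probability density
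$$
k_r(z)=\frac{(W+1)(1-\|z\|/r)_+}{\operatorname{vol}\mathbb B(0,r)}.
$$
Let $V_f=\frac12\|\nabla f\|^2$, $J_f=\nabla(V_f*k_r)$ and $f_r=f*k_r$.

*Stability.* We first prove an estimate in the spirit of [10], [11]. For $f,\hat f\in\mathcal F$,
$$
\sup_{\mathcal B}\|\nabla f-\nabla\hat f\|\le\sup_{\mathcal B}\|J_f-J_{\hat f}\|+6\kappa^2r. \tag{11}
$$
Let $G=(f_r+\hat f_r)/2$ and $\Psi=f_r-\hat f_r$. Then
$$
\nabla^2f_r\nabla f_r-\nabla^2\hat f_r\nabla\hat f_r=\nabla^2G\,\nabla\Psi+\nabla^2\Psi\,\nabla G. \tag{12}
$$
Since $\nabla^2G\succeq I$ and $\|\nabla G(0)\|\le3\kappa$, the field $-\nabla G$ points strictly inward on $\partial\mathcal B$. At a maximizer of $\|\nabla\Psi\|^2$ over $\mathcal B$, we therefore have $\langle\nabla^2\Psi\nabla\Psi,\nabla G\rangle\ge0$. Taking the inner product of (12) with $\nabla\Psi$ at that point shows that $\sup_{\mathcal B}\|\nabla\Psi\|$ is at most the supremum norm of the left side of (12).

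For independent $Z,Z'$ with density $k_r$,
$$
J_f(x)-\nabla^2f_r(x)\nabla f_r(x)=\mathbb E\big[\nabla^2f(x+Z)\big(\nabla f(x+Z)-\nabla f(x+Z')\big)\big],
$$
which has norm at most $2\kappa^2r$. Also $\|\nabla f-\nabla f_r\|\le\kappa r$. The same bounds hold for $\hat f$, and (11) follows.

*Step 1: the probes.* On $\mathbb B(0,6\kappa)$, the function $V_f$ is $\Lambda$-Lipschitz with $\Lambda=8\kappa^3$. Since $\int\|\nabla k_r\|=(W+1)/r$, the field $J_f$ is $\Lambda(W+1)/r$-Lipschitz on $\mathcal B$.

Choose an $r$-net $\mathcal P$ and an $r^2/(W+1)$-net $\mathcal Q$ of $\mathcal B$ with
$$
|\mathcal P|\le(9\kappa/r)^W,\qquad|\mathcal Q|\le\big(9\kappa(W+1)/r^2\big)^W.
$$
For each $p\in\mathcal P$, broadcast $p$ and $m$ independent uniform points $z_1,\dots,z_m$ of $\mathbb B(p,2r)$.

Assign to each $x\in\mathcal Q$ a point $p\in\mathcal P$ within distance $r$. From the reports of a user with loss $f$, compute
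$$
\hat J(x)=\frac{\operatorname{vol}\mathbb B(0,2r)}m\sum_{l=1}^m\nabla k_r(x-z_l)\big(V_f(z_l)-V_f(p)\big).
$$
Because $\int\nabla k_r=0$, this estimator has mean $J_f(x)$. It is an average of $m$ independent vectors of norm at most $2^{W+1}(W+1)\Lambda$. Take
$$
m=\Big\lceil2W4^{W+1}(W+1)^2r^{-2}\log\big(2W|\mathcal Q|/r^2\big)\Big\rceil.
$$
Hoeffding's inequality in each coordinate and a union bound give $\max_{\mathcal Q}\|\hat J-J_f\|\le\Lambda r$ with probability at least $1-r^2$. The number of probes is
$$
(m+1)|\mathcal P|\le K^Wr^{-(W+2)}\log(e/r), \tag{13}
$$
where $K\ge1$ depends only on $\kappa$.

*Step 2: the fit.* The vectors $(J_f(x))_{x\in\mathcal Q}$, $f\in\mathcal F$, form a bounded finite-dimensional set. Fix a finite subfamily of $\mathcal F$ whose vectors form a $\Lambda r$-net of this set in the norm $\max_{\mathcal Q}\|\cdot\|$. Let $\hat f$ be a member whose vector is closest to $\hat J$.

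On the event above, $\|J_{\hat f}-J_f\|$ is at most $3\Lambda r$ on $\mathcal Q$, and hence at most $5\Lambda r$ on $\mathcal B$. Off that event, we still have $\|\nabla f-\nabla\hat f\|\le6\kappa$ on the unit ball. By (11), every user satisfies
$$
\mathbb E\sup_{\mathbb B(0,1)}\|\nabla F_i-\nabla\hat f_i\|^2\le C\kappa^6r^2. \tag{14}
$$

*Step 3: the loss.* Set $r=3K(\log(eT)/T)^{1/(W+2)}$, so that $r\ge1/T$. If $r\le1$, then (13) is at most $T/3$. If $r>1$, skip the probes and take $\hat f_i=\frac12\|\cdot\|^2$, for which (14) still holds.

Apply Lemma 3 conditionally on the probes, with $n=\lfloor T/3\rfloor\ge T/6$, and then take expectations using (14). The theorem follows from $F(\hat g)-F(g^*)\le\frac\kappa2\|\hat g-g^*\|^2$. ∎

## References

[1] M. Chen, H. V. Poor, W. Saad, and S. Cui, "Convergence time optimization for federated learning over wireless networks," arXiv:2001.07845, 2020.

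[2] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of update aware device scheduling for federated learning at the wireless edge," *IEEE Trans. Wireless Commun.*, 2021.

[3] O. Marnissi, H. El Hammouti, and E. H. Bergou, "Client selection in federated learning based on gradients importance," arXiv:2111.11204, 2021.

[4] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[5] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[6] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," arXiv:1805.07786, 2018.

[7] Y. Arjevani and O. Shamir, "Dimension-free iteration complexity of finite sum optimization problems," in *Proc. NeurIPS*, 2016.

[8] Y. Han, G. Xie, and Z. Zhang, "Lower complexity bounds of finite-sum optimization problems: The results and construction," arXiv:2103.08280, 2021.

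[9] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

[10] T. Z. Boulmezaoud, P. Cieutat, and A. Daniilidis, "Gradient flows, second-order gradient systems and convexity," *SIAM J. Optim.*, vol. 28, pp. 2049–2066, 2018.

[11] A. Daniilidis and D. Drusvyatskiy, "The slope robustly determines convex functions," arXiv:2303.16277, 2023.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[13] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *Proc. STOC*, 2017.

[14] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[16] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018.
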